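# A logarithmic lower bound for hard-margin relative margin machines and a matching generalization bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the hard-margin relative margin machine (RMM) without bias and with independent landmarks, we show that the worst-case test error has order $\frac{\rho}{n}\ln(2+\min\{\Lambda,n\}/\rho)$ when $\rho$ lies between a large constant and $\min\{\Lambda,n\}$. Here $\rho/n$ and $\Lambda/n$ are, up to a constant, the squared Rademacher bounds for RMM and SVM with the sample average replaced by a maximum, and the worst case is over distributions and landmarks. The corresponding bounds for SVM and $\mathbf\Sigma$-SVM have no logarithm.

## 1 Introduction

A hard-margin Support Vector Machine trained on $n$ separable examples has test error of order $1/n$ times the squared ratio of radius to margin. Hanneke and Kontorovich [5] recently proved this with high probability and with no logarithmic factor. RMM [11, 13] also keeps the projections of the data small. In [12], Shivaswamy and Jebara measure these projections on an independent set of points, called landmarks. They bound the Rademacher complexity of the resulting class by a semidefinite program and obtain a generalization bound of order $n^{-1/2}$.

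We ask how far that bound can be improved for the classifier that RMM returns, with a hard margin and no bias. The SVM result suggests that the bound can be squared once its average over the sample is replaced by a maximum. This is true for $\mathbf\Sigma$-SVM, which is an SVM after whitening. Theorem 8 shows that it is false for RMM: the squared bound must be multiplied by a logarithm. In the example, some classifier puts every point at margin exactly one, so the relative margin is as good as it can be, and the SVM is almost error-free. Theorem 12 gives a matching upper bound for every distribution. Both theorems also hold in terms of the ordinary margin, and in that form they cover RMM with the training points as landmarks.

The closest earlier results are [5], which is the case $D=0$ of Theorem 12, and the uniform margin bounds of [4, 7]. For a fixed ellipsoid of classifiers, the latter give the rate $\frac{\rho}{n}\ln(en/\rho)$. Their logarithmic lower bound exhibits some bad classifier in the ellipsoid, whereas ours concerns the one that the algorithm selects.

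The example uses coupon collecting, as in [1, 4], and Kashin representations [6, 9]. The upper bound shares with [5] the idea of revealing adaptively which points were held out. In place of their entropy induction, it combines a greedy argument of Frank–Wolfe type [3], the perceptron bound [10], and the indexing of predictors by their mistakes [2].

## 2 The function classes and their machines

Let $S=(\mathbf x_i,y_i)_{i=1}^n$ be an iid sample in $\mathbb R^m\times\{\pm1\}$. Write $\mathbf z=y\mathbf x$ and $\mathrm{err}(\mathbf w)=\Pr[\mathbf w^\top\mathbf z\le0]$. A *separator* is a vector with $\mathbf w^\top\mathbf z_i\ge1$ for all $i$. Fix $D\ge0$ and landmarks $\mathbf u_1,\dots,\mathbf u_{n_u}$. For a probability vector $p$, put

$$\Omega(\mathbf w)=\|\mathbf w\|^2+D\max_l(\mathbf w^\top\mathbf u_l)^2,\qquad \mathbf\Sigma_p=\mathbf I+D\sum_lp_l\mathbf u_l\mathbf u_l^\top .$$

Then $\|\mathbf w\|^2\le\mathbf w^\top\mathbf\Sigma_p\mathbf w\le\Omega(\mathbf w)$. Let $\mathbf\Sigma_D$ be the matrix obtained from uniform $p$.

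**Definition 1** ([12]) *The classes $\mathcal F_E$, $\mathcal G_{E,D}$ and $\mathcal H_{E,D}$ consist of the linear functions for which, respectively, $\|\mathbf w\|^2$, $\mathbf w^\top\mathbf\Sigma_D\mathbf w$ and $\Omega(\mathbf w)$ is at most $2E$.*

**Definition 2** *SVM, $\mathbf\Sigma$-SVM and RMM return the separator that lies in the corresponding class for the smallest $E$. The RMM solution is denoted $\hat{\mathbf w}$. The landmarks are called* independent *if they are fixed or drawn independently of $S$, and* in-sample *if they are $\mathbf x_1,\dots,\mathbf x_n$.*

The Rademacher bounds in Theorems 9 and 10 of [12] can be written as

$$U_{\mathcal F}^2=\frac{8E}{n}\cdot\frac1n\sum_i\|\mathbf x_i\|^2,\qquad U_{\mathcal H}^2=\frac{8E}{n}\cdot\min_p\frac1n\sum_i\mathbf x_i^\top\mathbf\Sigma_p^{-1}\mathbf x_i .$$

The second form follows by writing the multipliers in [12] as $\lambda=tp$ and minimizing over $t>0$.

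Because they are averages, these bounds cannot be squared for any learner. To see this, let $\sqrt n\le d\le n$. Give each of the points $\sqrt d\,\mathbf e_j$, $1\le j\le d$, probability $1/n$ and a random fixed label, and give the remaining mass to $\mathbf e_0$. For $n\ge2$, the unseen points force an expected error of at least $d/(8n)$. Yet for $D\le1$ and landmarks in the support, $E=3/2$ admits a separator, and $U_{\mathcal H}\le U_{\mathcal F}$ has expectation at most $5d/n$. We therefore replace the averages by maxima.

**Definition 3** *For a separable sample let $\ell(S)=\min_p\max_i\mathbf x_i^\top\mathbf\Sigma_p^{-1}\mathbf x_i$, and*

$$\rho=\Omega(\hat{\mathbf w})\,\ell(S),\qquad \Lambda=\Omega(\hat{\mathbf w})\max_i\|\mathbf x_i\|^2,\qquad \rho_0=\|\hat{\mathbf w}\|^2\max_i\|\mathbf x_i\|^2 .$$

*For $r\ge1$ and $1\le K\le\infty$, let*

$$\Phi(r,K)=r\ln\Big(2+\frac{\min\{K,n\}}{r}\Big).$$

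**Lemma 4** *Both $\rho$ and $\rho_0$ lie in $[1,\Lambda]$. At $2E=\Omega(\hat{\mathbf w})$ we have $U_{\mathcal H}^2\le4\rho/n$ and $U_{\mathcal F}^2\le4\Lambda/n$.*

**Proof:** Apply the Cauchy–Schwarz inequality to $\hat{\mathbf w}^\top\mathbf z_1\ge1$, use $\mathbf\Sigma_p\succeq\mathbf I$, and bound averages by maxima. ■

For SVM, [5] gives error $O((\rho_0+\ln(1/\delta))/n)$ with probability $1-\delta$. With independent landmarks, the map $\mathbf x\mapsto\mathbf\Sigma_D^{-1/2}\mathbf x$ gives the same bound for the $\mathbf\Sigma$-SVM solution $\mathbf w$, with $\rho_0$ replaced by $\mathbf w^\top\mathbf\Sigma_D\mathbf w\,\max_i\mathbf x_i^\top\mathbf\Sigma_D^{-1}\mathbf x_i$. The analogous bound for RMM would be $O((\rho+\ln(1/\delta))/n)$.

## 3 The lower bound

### 3.1 Preliminaries

Let $\kappa\ge1$ be the constant of Appendix A and put $C_0=1+4\kappa^2$. Fix integers $k,N$ with

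$$k\ge2000,\qquad N\ge8k,\qquad 3N\ln(N/k)\le n. \tag{1}$$

Let $\mathbf T\in\mathbb R^{2N\times N}$ be the matrix of Appendix A, and set

$$\varepsilon=\frac{2k}{N},\qquad \Gamma=16\sqrt{C_0},\qquad \eta=\frac{\sqrt{2N}}{2\kappa\sqrt k}.$$

Write vectors of $\mathbb R^{2N+2}$ as $\mathbf w=(\sqrt k\,a,\ \Gamma\sqrt k\,s,\ \mathbf h)$ with $\mathbf h\in\mathbb R^{2N}$. Let $\mathbf v\in\mathbb R^N$ be $\mathbf T^\top\mathbf h$ with its mean subtracted from each coordinate. Thus

$$\|\mathbf w\|^2=ka^2+\Gamma^2ks^2+\|\mathbf h\|^2,\qquad \sum_jv_j=0,\qquad \|\mathbf v\|\le\|\mathbf h\|.$$

We specify the support points by their inner products with $\mathbf w$.

**Definition 5** *The* anchor*, the $N$* coupons *and the $4N$* probes *are given by*

$$\mathbf w^\top\mathbf a=a,\qquad \mathbf w^\top\mathbf c_j=(1-\varepsilon)a+\varepsilon s+v_j,\qquad \mathbf w^\top\mathbf b_l^{\pm}=s\pm\eta h_l .$$

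*The vector $\mathbf z$ equals each coupon with probability $q$, where $(1-q)^n=5k/(4N)$. It equals each probe with probability $1/(400nN)$, and the anchor otherwise. The label $y$ is an independent fair sign, and $\mathbf x=y\mathbf z$.*

By (1),

$$\frac{\ln(N/k)}{4n}\le q\le\frac{\ln(N/k)}{n}.$$

Hence the anchor has probability at least $1/2$. The anchor and the coupons have squared norm at most $2$. The vector $\mathbf w^*$ with $a=s=1$ and $\mathbf h=0$ satisfies $\mathbf w^{*\top}\mathbf z=1$ on the whole support.

Let $\mu$ be the number of coupons missing from $S$. Call $S$ *typical* if it contains the anchor, contains no probe, and has $k\le\mu\le3k/2$. The mean of $\mu$ is $5k/4$. Its variance is at most $5k/4$, since $(1-2q)^n\le(1-q)^{2n}$. Chebyshev's inequality and a union bound show that $S$ is typical with probability at least $0.97$.

### 3.2 Error of the machines

The average of the coupons is close to the anchor. Giving the missing coupons negative scores lowers that average, and so lowers the projection on the anchor. This gain is tiny, but RMM takes it.

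**Lemma 6** *Let $S$ be typical.*

*(i) Some $\mathbf w^\circ$ with $\|\mathbf w^\circ\|^2\le C_0k$ has $\mathbf w^{\circ\top}\mathbf z=1$ on the sample and $|\mathbf w^{\circ\top}\mathbf z|\le1$ on the whole support.*

*(ii) Every separator with $\|\mathbf w\|^2\le C_0k$ and $a\le1+k/(8N)$ satisfies*

$$\mathrm{err}(\mathbf w)\ge\frac{k\ln(N/k)}{64\,C_0\,n}.$$

**Proof:** (i) Take $a=1$ and $s=0$. Let $v_j=\varepsilon$ on the observed coupons and $v_j=-\varepsilon(N-\mu)/\mu$ on the missing ones. These numbers sum to zero, and

$$\|\mathbf v\|^2=\varepsilon^2N(N-\mu)/\mu\le4k.$$

Appendix A provides $\mathbf h$ with $\mathbf T^\top\mathbf h=\mathbf v$ and $\|\mathbf h\|_\infty\le1/\eta$. Hence $\|\mathbf h\|^2\le4\kappa^2k$, and the probes have scores in $[-1,1]$. The anchor and the observed coupons score $1$. The missing coupons score $1-2k/\mu\in[-1,-1/3]$.

(ii) The norm bound gives $|s|\le1/16$, and the anchor gives $a\ge1$. The scores of all coupons sum to $(N-2k)a+2ks$, and each observed coupon scores at least $1$. The scores of the missing coupons therefore sum to at most

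$$(N-2k)(a-1)-2k+2ks+\mu\le\frac k8-2k+\frac k8+\frac{3k}2=-\frac k4 .$$

Let $I$ be the set of coupons with negative score. Since $(1-\varepsilon)a+\varepsilon s>0$, we have $|\mathbf w^\top\mathbf c_j|\le|v_j|$ for $j\in I$. Thus

$$\frac k4\le\sum_{j\in I}|v_j|\le\sqrt{|I|\,C_0k}.$$

So $|I|\ge k/(16C_0)$, and each coupon has probability $q$. ■

**Lemma 7** *On a typical sample, the SVM classifies the anchor and all coupons correctly.*

**Proof:** The point $a=1/(1-\varepsilon)$, $s=0$, $\mathbf h=0$ is a separator, so the SVM solution has $a\le4/3$. Put $t=\max\{0,1-(1-\varepsilon)a-\varepsilon s\}$. Given $a$ and $s$, the Cauchy–Schwarz inequality shows that the shortest feasible $\mathbf h$ is $\mathbf T\mathbf v$, with $v_j=t$ on the observed coupons and $v_j=-t(N-\mu)/\mu$ on the others. The objective then equals

$$ka^2+\Gamma^2ks^2+t^2N(N-\mu)/\mu .$$

Increasing $a$ preserves feasibility, so the derivative in $a$ is nonnegative at the optimum. This gives

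$$\frac{tN}{\mu}\le\frac{ka}{(1-\varepsilon)(N-\mu)}<1 .$$

Each missing coupon scores at least $1-tN/\mu>0$. ■

**Theorem 8** *There are absolute constants $c,C>0$ with the following property. Let $C\le r\le\min\{K,n\}$, $D>0$ and $G=\sqrt{r\min\{K,n\}}$. There is a finitely supported distribution, on which some $\mathbf w^*$ has $y\,\mathbf w^{*\top}\mathbf x=1$ almost surely, such that the following holds for each of these choices of landmarks:*

*(a) the training points;*

*(b) $n_u\ge7$ independent draws of $\mathbf x$;*

*(c) a suitable fixed set of at most $G$ support points, or $n_u\ge nG\ln G$ independent draws of $\mathbf x$.*

*With probability at least $0.9$,*

$$\rho_0\le r,\qquad\Lambda\le K,\qquad \mathrm{err}(\hat{\mathbf w})\ge\frac{c\,\Phi(r,K)}{n},$$

*while the SVM has error at most $1/(100n)$. In case (c), $\rho\le r$ holds on the same event.*

**Proof:** Put $X=\min\{K,n\}/r$, and choose

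$$k=\lfloor r/(1000C_0)\rfloor,\qquad N=k\lceil8\sqrt X\rceil .$$

Then $N\le9k\sqrt X$ and $N\ln(N/k)\le20kX$, so (1) holds for large $C$. We also have

$$16C_0N\le K,\qquad 400N\le G,\qquad \ln(N/k)\ge\tfrac12\ln(2+X).$$

Scaling the data by $t$ has the same effect on the classifiers and on $\rho,\rho_0,\Lambda$ as replacing $D$ by $Dt^2$. We may therefore assume $D=4C_0N$ and use Definition 5.

In case (c), the fixed set consists of the anchor and the probes. If instead $n_u\ge nG\ln G$ points are drawn, some probe is missed with probability at most $4N/G\le0.01$. Hence in every case, with probability at least $0.9$, the sample is typical and the landmarks include the anchor, and in case (c) they also include all probes. Signs of landmarks are irrelevant. We work on this event, where Lemma 7 gives the claim about the SVM.

Let $\hat a\ge1$ be the anchor score of $\hat{\mathbf w}$. By Lemma 6(i),

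$$\|\hat{\mathbf w}\|^2+D\hat a^2\le\Omega(\hat{\mathbf w})\le\Omega(\mathbf w^\circ)\le C_0k+D .$$

Thus $\|\hat{\mathbf w}\|^2\le C_0k$ and $\hat a-1\le C_0k/(2D)=k/(8N)$. Lemma 6(ii) gives the lower bound on the error. Moreover $\Omega(\hat{\mathbf w})\le2D$, so $\Lambda\le4D\le K$ and $\rho_0\le2C_0k\le r$.

In case (c), let $p$ put weight $1/2$ on the anchor and $1/(8N)$ on each probe. For every $\mathbf w$,

$$\mathbf w^\top\mathbf\Sigma_p\mathbf w\ge\frac D2\Big(a^2+s^2+\frac{\|\mathbf h\|^2}{4\kappa^2k}\Big).$$

If $\mathbf z$ is the anchor or a coupon, the Cauchy–Schwarz inequality bounds $(\mathbf w^\top\mathbf z)^2$ by $1+4\kappa^2k\le C_0k$ times the expression in parentheses. Hence $\mathbf z^\top\mathbf\Sigma_p^{-1}\mathbf z\le2C_0k/D$, and $\rho\le4C_0k\le r$. ■

Taking $K=n$ shows that no bound of the form $O((\rho+\ln(1/\delta))/n)$ holds for RMM.

### 3.3 Relation to the constrained form of RMM

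In [11] the projections are constrained instead of penalized. The hard-margin version minimizes $\|\mathbf w\|$ subject to $1\le\mathbf w^\top\mathbf z_i\le B$ for all $i$. The logarithm persists even when the constraint is true of the target.

**Corollary 9** *There are absolute constants $c,C>0$ such that, whenever $C\le r\le n$ and $1\le B\le c\sqrt r$, some distribution and some $\mathbf w^*$ satisfy*

$$1\le\mathbf w^{*\top}\mathbf z\le B\quad\text{and}\quad\|\mathbf w^*\|^2\|\mathbf x\|^2\le r\qquad\text{almost surely,}$$

*and with probability at least $0.9$ the constrained RMM has error at least $c\,\Phi(r,\infty)/n$ while the SVM has error zero.*

**Proof:** Choose $k,N$ as in Theorem 8 with $K=n$. Give the mass of the probes to the anchor, then move half of the anchor's mass to $B\mathbf a$. For small $c$ we have $\|B\mathbf a\|^2=B^2/k\le2$, and $2\|\mathbf w^*\|^2=2k(1+\Gamma^2)\le r$.

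With probability at least $0.9$, both $\mathbf a$ and $B\mathbf a$ are observed and $k\le\mu\le3k/2$. The constraints then force $a=1$. The vector $\mathbf w^\circ$ is feasible, so Lemma 6(ii) applies to the solution. For the SVM the point $B\mathbf a$ is redundant, and Lemma 7 applies. ■

The order of this error matches the uniform bound of [7]. The range of $B$ is also sharp up to a constant: under the stated assumptions on $\mathbf w^*$, the SVM solution satisfies the constraint whenever $B\ge\sqrt r$.

The case $B=1$ is the minimum-norm interpolating classifier. The mistake bound of [8] controls its error averaged over sample sizes, without a logarithm. Corollary 9 shows that the logarithm is needed at a single sample size.

## 4 Generalization bounds

We now show that Theorem 8 cannot be strengthened. We pair each training point with a ghost point and reveal the pairs in a greedy order. Partial solutions approach $\hat{\mathbf w}$ quickly, so the errors of $\hat{\mathbf w}$ can be predicted with few corrections. Independent landmarks are held fixed by conditioning.

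For a separable set $Q$ of signed points, let $\mathbf w_Q$ be the RMM solution and $\Omega_Q$ its objective value. Both are zero if $Q$ is empty. Fix $A,R>0$ with $AR^2\ge1$. For independent landmarks, define the *violation* of a point by

$$\tau_Q(\mathbf z)=\max\{0,\,1-\mathbf w_Q^\top\mathbf z\}.$$

For in-sample landmarks, $\Omega_Q=\|\theta_Q\|^2$, where $\theta_Q=(\mathbf w_Q,\beta_Q)$ is the shortest vector satisfying $\mathbf w^\top\mathbf z\ge1$ and $\sqrt D\,\mathbf w^\top\mathbf z\le\beta$ for all $\mathbf z\in Q$. In that case we add $(\sqrt D\,\mathbf w_Q^\top\mathbf z-\beta_Q)/\sqrt A$ as a third entry in the maximum. In both cases, points of $Q$ have violation zero.

**Lemma 10** *Let $Q\subseteq Q'$, where $Q'$ is nonempty and separable and $\Omega_{Q'}\le A$. Put $\Delta=\Omega_{Q'}-\Omega_Q$ and $\tau=\max_{\mathbf z\in Q'}\tau_Q(\mathbf z)$. Then:*

*(a) $\|\mathbf w_{Q'}-\mathbf w_Q\|^2\le\Delta$;*

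*(b) $\tau_Q(\mathbf z)^2\le2R^2\Delta$ for every $\mathbf z\in Q'$ with $\|\mathbf z\|\le R$;*

*(c) $\Delta\le4A\tau$.*

**Proof:** Part (c) is trivial if $\tau\ge1$, so assume $\tau<1$ when proving it.

Consider independent landmarks. The function $\Omega(\mathbf w)-\|\mathbf w\|^2$ is convex and $\mathbf w_{Q'}$ is feasible for $Q$, which gives (a). Part (b) follows from

$$1-\mathbf w_Q^\top\mathbf z\le(\mathbf w_{Q'}-\mathbf w_Q)^\top\mathbf z\le R\sqrt\Delta .$$

The vector $\mathbf w_Q/(1-\tau)$ is feasible for $Q'$, so $\Omega_Q\ge(1-\tau)^2\Omega_{Q'}$. This gives (c).

For in-sample landmarks, the same convexity argument gives $\|\theta_{Q'}-\theta_Q\|^2\le\Delta$. This proves (a) and bounds $1-\mathbf w_Q^\top\mathbf z$ as before. Since $D\le\Omega_{Q'}\le A$ and $1\le AR^2$,

$$\sqrt D\,\mathbf w_Q^\top\mathbf z-\beta_Q\le\sqrt{DR^2+1}\,\|\theta_{Q'}-\theta_Q\|\le\sqrt{2AR^2\Delta},$$

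which completes (b). Finally, $(\mathbf w_Q,\beta_Q+\tau\sqrt A)/(1-\tau)$ is feasible for $Q'$. Hence $\sqrt{\Omega_{Q'}}-\sqrt{\Omega_Q}\le2\tau\sqrt A$, and (c) follows. ■

Now fix $n$ pairs $(\mathbf z_i^0,\mathbf z_i^1)$ and let $\sigma$ be uniform on $\{0,1\}^n$. The training set is $S_\sigma=(\mathbf z_i^{\sigma_i})_i$, and the other points are *ghosts*. Write $\|\mathbf w\|_{\mathbf M}^2=\mathbf w^\top\mathbf M\mathbf w$.

**Lemma 11** *Fix reals $r,K\ge1$ and $A>0$, an integer $L\ge1$, a matrix $\mathbf M\succ0$ and an index set $J$. Suppose that both points of every pair outside $J$ satisfy*

$$\|\mathbf z\|^2\le K/A,\qquad\mathbf z^\top\mathbf M^{-1}\mathbf z\le1 .$$

*Let $\mathcal B$ be the event that $S_\sigma$ is separable, $\Omega(\hat{\mathbf w})\le A$, $\|\hat{\mathbf w}\|_{\mathbf M}^2\le r$, and $\hat{\mathbf w}$ errs on at least $L$ ghosts outside $J$. Then, for an absolute constant $C_1$,*

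$$\Pr[\mathcal B]\le e^{C_1\Phi(r,K)}\,2^{-L/2}.$$

**Proof:** Put $R^2=K/A$ and condition on the bits $\sigma_i$ with $i\in J$.

*The order of revelation.* Let $Q_0$ consist of the training points indexed by $J$. At step $t$, choose among all points of the unrevealed pairs one that maximizes $\tau_{Q_{t-1}}$, breaking ties by a fixed rule. Reveal the bit of its pair, and add the training point of that pair to $Q_{t-1}$ to form $Q_t$. If $Q_{t-1}$ is not separable, which cannot happen on $\mathcal B$, use a fixed order and take $\mathbf w_{Q_{t-1}}=0$.

Call the step a *hit* if the chosen point is the training point. The hits are independent events of probability $1/2$.

On $\mathcal B$, the numbers $g_t=(\Omega(\hat{\mathbf w})-\Omega_{Q_t})/A$ are nonnegative and nonincreasing. By Lemma 10(c), the point chosen at step $t$ has violation at least $g_{t-1}/4$. At a hit, Lemma 10(b) therefore gives

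$$g_{t-1}-g_t\ge\frac{g_{t-1}^2}{32K}.$$

Each hit thus increases $1/g_t$ by at least $1/(32K)$, unless $g_t=0$. After $h\ge1$ hits we have $g_t\le32K/h$.

Put $t_0=\lceil512K^2/r+8L\rceil$ and $t_j=2^jt_0$. By Hoeffding's inequality, outside an event of probability $\sum_{j\ge0}e^{-t_j/8}\le2e^{-L}$, there are at least $t_j/4$ hits by step $t_j$ for every $j$ such that this step occurs. On the remaining part $\mathcal B'$ of $\mathcal B$, Lemma 10(a) gives

$$4R^2\|\hat{\mathbf w}-\mathbf w_{Q_{t_j}}\|^2\le4Kg_{t_j}\le\frac{512K^2}{t_j}\le2^{-j}r. \tag{2}$$

*Predicting the errors.* Steps $1,\dots,t_0$ form the initial epoch, and steps $t_j+1,\dots,t_{j+1}$ form epoch $j\ge0$. Epochs are truncated when the pairs run out. A predictor maintains a vector $\mathbf v$ and uses a matrix $\mathbf P$:

- The initial epoch starts with $\mathbf v=0$ and uses $\mathbf P=\mathbf M$.
- Epoch $j$ starts with $\mathbf v=\mathbf w_{Q_{t_j}}$ and uses $\mathbf P=R^2\mathbf I$.

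At each step the predictor inspects the two points of the chosen pair in turn, before the bit is revealed. Every inspected point has $\mathbf z^\top\mathbf P^{-1}\mathbf z\le1$. The predictor tentatively *flags* $\mathbf z$ if $\mathbf v^\top\mathbf z<1/2$.

A *script* is a set of positions in the sequence of inspections. At a position in the script, the tentative decision is reversed and $\mathbf v$ is replaced by $\mathbf v+\frac\xi2\mathbf P^{-1}\mathbf z$. Here $\xi=1$ if the point was tentatively flagged, and $\xi=-1$ otherwise. A script is *short* if it has at most $4r$ positions in the initial epoch and at most $2^{-j}r$ in epoch $j$.

Say that a script *succeeds* if it flags a point in at least $L$ steps and never flags a training point. For a fixed script, the flags at a step are determined by the earlier bits. Hence it succeeds with probability at most $2^{-L}$.

We claim that for every $\sigma\in\mathcal B'$ some short script succeeds. Build it one position at a time. Include a position exactly when the point is tentatively flagged although $\hat{\mathbf w}^\top\mathbf z\ge1$, or is not flagged although $\hat{\mathbf w}^\top\mathbf z\le0$. This script flags all misclassified ghosts outside $J$ and no training point, so it succeeds. At each included position $\xi(\hat{\mathbf w}-\mathbf v)^\top\mathbf z\ge1/2$, and the update decreases $\|\hat{\mathbf w}-\mathbf v\|_{\mathbf P}^2$ by

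$$\xi(\hat{\mathbf w}-\mathbf v)^\top\mathbf z-\tfrac14\mathbf z^\top\mathbf P^{-1}\mathbf z\ge\tfrac14 .$$

The bound $\|\hat{\mathbf w}\|_{\mathbf M}^2\le r$ and (2) now show that the script is short.

*Counting scripts.* For real $b>0$, a set of size $W$ has at most $(e(1+W/b))^b$ subsets of size at most $b$. Indeed, for $x=b/(b+W)$,

$$x^b\sum_{i\le b}\binom Wi\le(1+x)^W\le e^b.$$

Let $t_*=\min\{t_0,n\}$. The initial epoch has at most $2t_*$ positions and epoch $j$ has at most $2^{j+1}t_*$. The logarithm of the number of short scripts is therefore at most

$$4r\ln\Big(e\Big(1+\frac{t_*}{2r}\Big)\Big)+\sum_{j\ge0}\frac r{2^j}\ln\Big(e\Big(1+\frac{2\cdot4^jt_*}{r}\Big)\Big)\le6r\ln\Big(2e\Big(1+\frac{t_*}r\Big)\Big).$$

With $Y=2+\min\{K,n\}/r$, we have $1+t_*/r\le(1+512Y^2)(1+9L/r)$. Also $(1+9x)^6\le C'2^{x/2}$ for all $x\ge0$, with $C'$ absolute. A union bound over short scripts gives

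$$\Pr[\mathcal B]\le2e^{-L}+\big(2e(1+512Y^2)\big)^{6r}\,C'^{\,r}\,2^{-L/2}.$$

Since $Y\ge2$, $r\ge1$ and $Y^r=e^{\Phi(r,K)}$, the lemma follows. ■

One difficulty remains: the matrix $\mathbf\Sigma_p$ that defines $\rho$ depends on the sample. Talagrand's inequality supplies a single matrix that works for nearly all training points and ghosts.

**Theorem 12** *There is an absolute constant $C$ such that the following holds for every distribution, every $D\ge0$ and every $\delta\in(0,1)$. For independent landmarks, let $\hat r$ denote either $\rho$ or $\rho_0$. For in-sample landmarks, let $\hat r=\rho_0$. With probability at least $1-\delta$, if the sample is separable then*

$$\mathrm{err}(\hat{\mathbf w})\le\frac Cn\Big(\Phi(\hat r,\Lambda)+\ln\frac1\delta\Big).$$

**Proof:** Fix $r,K\ge1$ and an integer $L\ge1$. We first show that, for an absolute constant $C_2$,

$$\Pr\big[S\text{ separable},\ \hat r\le r,\ \Lambda\le K,\ \mathrm{err}(\hat{\mathbf w})\ge2L/n\big]\le e^{C_2\Phi(r,K)}\,2^{-L/4}. \tag{3}$$

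Given a sample in this event, an independent sample of size $n$ contains at least $2L$ errors with probability at least $1/2$. This holds because a binomial variable with integer mean has that mean as a median.

Pair the two samples and swap at random within pairs. For fixed pairs, let $\mathcal A$ be the set of $\sigma$ for which $S_\sigma$ is separable, $\hat r\le r$, $\Lambda\le K$, and at least $2L$ ghosts are misclassified. The left side of (3) is at most twice the supremum of $\Pr[\mathcal A]$ over all choices of pairs. We may assume

$$(\Pr[\mathcal A]/2)^2>2\cdot2^{-L/2},$$

since otherwise $\Pr[\mathcal A]\le3\cdot2^{-L/4}$, which suffices.

Suppose that $\hat r=\rho$. Let $A$ be a median of $\Omega(\hat{\mathbf w})$ over $\mathcal A$. Let $\mathcal A_1$ and $\mathcal A_2$ be the parts of $\mathcal A$ where $\Omega(\hat{\mathbf w})\ge A$ and $\Omega(\hat{\mathbf w})\le A$, respectively. Each has probability at least $\Pr[\mathcal A]/2$.

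For $\sigma\in\mathcal A_1$, all training points have $\|\mathbf z\|^2\le K/A$, and $\ell(S_\sigma)\le r/A$. By Appendix B, four training sets from $\mathcal A_1$ together contain both points of every pair outside a set $J$ with $|J|<L$. Let $p^1,\dots,p^4$ attain $\ell$ on these four sets, and let $p$ be their average. Since $\mathbf\Sigma_p\succeq\mathbf\Sigma_{p^j}/4$ for each $j$, the matrix

$$\mathbf M=\frac{4r}{A}\mathbf\Sigma_p$$

satisfies $\mathbf z^\top\mathbf M^{-1}\mathbf z\le1$ on all pairs outside $J$. On $\mathcal A_2$ we have $\|\hat{\mathbf w}\|^2_{\mathbf M}\le4r$, and at least $L$ ghosts outside $J$ are misclassified. Lemma 11, with $4r$ in place of $r$, bounds $\Pr[\mathcal A_2]$. As $\Phi(4r,K)\le4\Phi(r,K)$, this proves (3).

Suppose that $\hat r=\rho_0$. Let $R$ be a median over $\mathcal A$ of the largest training norm. Let $\mathcal A_1$ and $\mathcal A_2$ be the parts where this norm is at most $R$ and at least $R$, respectively. Appendix B, applied to $\mathcal A_1$, gives $J$ with $|J|<L$ such that all pairs outside $J$ lie in the ball of radius $R$. On $\mathcal A_2$ we have $\|\hat{\mathbf w}\|^2\le r/R^2$ and $\Omega(\hat{\mathbf w})\le K/R^2$. Lemma 11 with $\mathbf M=R^2\mathbf I$ and $A=K/R^2$ proves (3).

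The right side of (3) does not depend on $K$ once $K\ge n$, so (3) also holds for $K=\infty$. Apply it for all integers $r\ge1$ and all

$$K\in\{2^jr:\ j\ge0,\ 2^jr<n\}\cup\{\infty\}.$$

Take $L=\lceil C_3(\Phi(r,K)+\ln(1/\delta))\rceil$, with $C_3$ large enough that the right side of (3) is at most $\delta e^{-3\Phi(r,K)}$. This quantity is at most $\delta4^{-r}2^{-j}$ for $K=2^jr$, and at most $\delta4^{-r}$ for $K=\infty$. The failure probabilities therefore sum to at most $\delta$.

For the observed sample, choose $r=\lceil\hat r\rceil\le2\hat r$ and the smallest listed $K\ge\Lambda$. Then $\min\{K,n\}\le\max\{r,2\min\{\Lambda,n\}\}$, so $\Phi(r,K)\le4\Phi(\hat r,\Lambda)$. ■

At constant confidence, Theorems 8 and 12 agree up to absolute constants throughout the range $C\le r\le\min\{K,n\}$. The ratio $\Lambda/\rho$ is the factor by which the landmarks improve the squared complexity term. RMM keeps this gain, except for its logarithm. For the ordinary margin, the relevant ratio is

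$$\frac{\Lambda}{\rho_0}=1+\frac{D\max_l(\hat{\mathbf w}^\top\mathbf u_l)^2}{\|\hat{\mathbf w}\|^2}.$$

The SVM guarantee thus survives as long as the penalty on the projections is at most a constant multiple of the squared norm.

The lower bound concerns a prescribed $D>0$, and says nothing against choosing $D$ by validation with $D=0$ among the candidates. Its version for $\rho$ uses either chosen landmarks or many more random landmarks than training points. We do not know whether that version needs the logarithm when only $O(n)$ landmarks are drawn at random.

## A Kashin's theorem

**Theorem 13** ([6]) *There is an absolute constant $\kappa\ge1$ such that, for every $N$, some $\mathbf T\in\mathbb R^{2N\times N}$ satisfies $\mathbf T^\top\mathbf T=\mathbf I$ and $\|\mathbf T\mathbf x\|_1\ge\sqrt{2N}\,\|\mathbf x\|/\kappa$ for all $\mathbf x$.*

Given $\mathbf v$, extend the functional $\mathbf T\mathbf x\mapsto\mathbf v^\top\mathbf x$ to $\ell_1^{2N}$ by the Hahn–Banach theorem. This yields $\mathbf h$ with $\mathbf T^\top\mathbf h=\mathbf v$ and $\|\mathbf h\|_\infty\le\kappa\|\mathbf v\|/\sqrt{2N}$.

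## B Talagrand's inequality for two points

For nonempty $\mathcal A\subseteq\{0,1\}^n$, let $f(\sigma)$ be the minimum, over $\sigma',\sigma''\in\mathcal A$, of the number of indices $i$ with $\sigma_i\notin\{\sigma'_i,\sigma''_i\}$.

**Theorem 14** ([14], Theorem 3.1.1 with $q=2$) *Under the uniform measure, $\Pr[f\ge t]\le2^{-t}\Pr[\mathcal A]^{-2}$ for all $t\ge0$.*

If $\Pr[\mathcal A]^2>2\cdot2^{-L/2}$, then $f<L/2$ on more than half of the cube. It is therefore below $L/2$ at some $\sigma$ and also at the complement of $\sigma$. The four corresponding elements of $\mathcal A$ together take both values $0$ and $1$ at all but fewer than $L$ indices.
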